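\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\Rhat}{\widehat R}
\newcommand{\khat}{\hat k}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\T}{^{\mathsf T}}

\begin{document}
\title{Choosing a familywise test after seeing the data: an oracle inequality for multiple regulation with correlated Gaussian statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Studies of many phenotypes aim to name the outcomes that each predictor regulates. The most powerful way to do so depends on patterns of sparsity and sharing that must be learned from the same data. We give conditions under which the whole testing procedure can be learned at no first-order cost in sample size. We consider $N$ jointly normal statistics whose correlation matrix is known and has largest eigenvalue $\Lambda$. We are given $K$ arbitrary candidate procedures, each controlling the familywise error rate at level $\alpha$ conditionally on the sufficient statistics for the nuisance effects. We first prove that voting over perturbed copies of the data gives the number of false rejections of any such procedure an exponential tail, on a scale that is proportional to $\Lambda$ and otherwise free of $N$. We then use this to combine the candidates. If $\Lambda$ and $\log K$ are $N^{o(1)}$, the combined test has familywise error rate tending to 0 uniformly over all effects. When at least $N^c$ associations are present, for a fixed $c>0$, its average power is at least $(P-\alpha)/(1-\alpha)-o(1)$, where $P$ is the power of the best candidate on a fraction $1-o(1)$ of the sample. This discount is what a candidate can gain by rejecting everything with probability $\alpha$. No condition on effect sizes is needed. Finally, over any class of effect distributions whose data laws have metric entropy $N^{o(1)}$, there exists one procedure that competes in the same sense with every conditionally valid procedure.
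\end{abstract}

\section{Introduction}

When several related phenotypes are measured on the same subjects, a marker that affects many of them points to a shared mechanism. The investigator then needs to know which phenotypes the marker affects, and needs that list to be free of errors. With $p$ predictors and $M$ outcomes this is a family of $N=pM$ hypotheses. The test statistics are correlated through both the predictors and the outcomes. The true associations are usually sparse and clustered, and a test that uses this structure can be far more powerful than one that ignores it.

Agniel, Liao and Cai \cite{alc} call this the problem of \emph{multiple regulation}. Their method, SMRT, fits transformation models to outcomes of mixed types, applies a hierarchical penalty, assesses variability by perturbation resampling, and ends with a stepdown test. They show that its familywise error rate (FWER) tends to 0 at each fixed parameter, with $p$ and $M$ fixed, and their simulations show gains in power from the joint analysis. Guarantees based on consistent model selection are pointwise, and they can mislead for effects near the limit of detection \cite{lp}. Moreover, the best penalty, the best degree of sharing and the best rejection rule all depend on the unknown effects. This raises a general question. Can one look at the data, choose the testing procedure that suits them best, and retain both its power and uniform control of the FWER?

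Existing optimality theory restricts the procedures or specifies the alternative. Stepwise tests have maximin properties among monotone procedures \cite{lrs}. The Westfall--Young test is asymptotically optimal among single-step procedures under block dependence and sparsity \cite{mmb}. Unrestricted optima have been derived for exchangeable hypotheses with a specified alternative or a maximin criterion \cite{rhpa,dh}. Methods that adapt to the data do so within a particular form of test, such as weighted Bonferroni \cite{ih}, masking \cite{drw}, or sequential filtering for pleiotropy \cite{bcw}.

Two general devices allow a choice among $K$ arbitrary procedures. The first runs each at level $\alpha/K$, which adds about $2\log K$ to every squared critical value. Information-based corrections \cite{rrst,rz} do better when the choice reveals little about the data. The second makes the choice from a separate or noisier sample \cite{wr,tt,ry}. But signals that are rare and near the testing threshold are undetectable in a small fraction of the sample \cite{dj}, so a small selection sample may say nothing about the best choice.

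We propose a three-stage method, vote--select--confirm (VSC). Each candidate is run on slightly perturbed copies of the data, and the hypotheses that it rejects often enough are kept. One candidate is selected after all these lists have been inspected. Its list is then checked against a small independent part of the sample. The main result behind the method, Theorem \ref{t:tail}, is that the vote turns a bound on the \emph{probability} of an error into an exponential tail bound on the \emph{number} of errors. This holds for every procedure that is valid conditionally on the nuisance statistics, however it is built. The selected list therefore contains only of order $\Lambda\log K$ true nulls, and the confirmation step needs a squared critical value of order $\log(\Lambda\log K)$.

This leads to an oracle inequality that holds at every value of the effects (Theorem \ref{t:oracle}). For $\Lambda=N^{o(1)}$ it permits $\exp(N^{o(1)})$ candidates, which is enough to include a nearly optimal procedure for each member of a nonparametric class of effect distributions (Theorem \ref{t:univ}). All power results are for Gaussian statistics with known correlation.

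Voting is the idea behind stability selection \cite{mb} and derandomized knockoffs \cite{rwc}. Those analyses start from a bound on the expected number of false selections made by the base procedure. An FWER procedure can make $\alpha N$ false rejections on average, so a different argument is needed. The confirmation step is a form of screening and cleaning \cite{wr}, but its level does not depend on the length of the list.

Section 2 describes the model and the method. Section 3 gives the tail bound, and Section 4 gives the error and power guarantees and their limits. Section 5 applies them to multiple regulation, and Section 6 discusses what remains open. Proofs are in the appendices.

\section{Overview of VSC}

Index the predictor--outcome pairs by $i\in[N]=\{1,\dots,N\}$. A sample of size $n$ is summarized by
\begin{equation}\label{model}
Z\sim\Norm(\mu,I_N),\qquad \mu=\sqrt n\,\theta .
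\end{equation}
The $z$-score of pair $i$ is $u_i\T Z$, where $u_i$ is a known unit vector. Its mean is $a_i=u_i\T\mu$, and we test $H_i:a_i=0$. The $z$-scores have correlation matrix $\Sigma=(u_i\T u_l)$, which is arbitrary and may be singular. We write $\Lambda$ for its largest eigenvalue, so that $\sum_iu_iu_i\T\preceq\Lambda I$, and $\kappa$ for its condition number.

For example, let $\widetilde\beta$ be an unpenalized estimator with $\sqrt n(\widetilde\beta-\beta_0)\sim\Norm(0,\Gamma)$. Then \eqref{model} holds with
\begin{equation}\label{whiten}
Z=\sqrt n\,\Gamma^{-1/2}\widetilde\beta,\qquad u_i=\Gamma^{1/2}e_i/\sqrt{\Gamma_{ii}} .
\end{equation}

\subsection{Conditionally valid procedures}

A \emph{procedure} is a possibly randomized measurable rule $R$ that maps a point of $\mathbb R^N$ to a set of rejected hypotheses. For $J\subset[N]$ let $E_J$ be the span of $\{u_i:i\in J\}$, and let $P_J$ be the orthogonal projection onto it. If all hypotheses in $J$ are true, then $P_JZ$ is standard normal on $E_J$. It is independent of $(I-P_J)Z$, which is sufficient for the remaining effects. Throughout, $\xi$ denotes an independent $\Norm(0,I_N)$ vector.

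We call $R$ \emph{conditionally valid at level $\alpha$} if
\begin{equation}\label{cv}
\Pr\{R(y+P_J\xi)\cap J\ne\emptyset\}\le\alpha
\quad\text{for every $J$ and almost every }y\in E_J^\perp .
\end{equation}
Taking $J$ to be the set of true nulls shows that the FWER is then at most $\alpha$ for every $\mu$. When $\Sigma=I$, condition \eqref{cv} is the familiar requirement of error control given the non-null statistics.

A closed testing procedure \cite{mpg} satisfies \eqref{cv} if each intersection test is based on the $z$-scores in that intersection. This covers the Bonferroni, Holm and max-statistic stepdown tests \cite{rw} and their weighted versions. It also satisfies \eqref{cv} if its intersection tests are similar or unbiased, because $(I-P_J)Z$ is complete \cite[Chapter 4]{lr}. Any statistic, including a hierarchically penalized estimate, can serve in an intersection test once it is calibrated by redrawing $P_JZ$. We do not claim that the permutation calibration in \cite{alc} satisfies \eqref{cv}.

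\subsection{Voting, selecting and confirming}

Fix $\alpha\in(0,1)$, $\delta\in(0,1-\alpha)$ and $\varepsilon\in(0,1/3]$, and put $\psi=\alpha+\delta$. The \emph{votes} and the \emph{voted set} of a procedure $R$ at $x$ are
\[
q_i(x)=\Pr\{i\in R(\sqrt{1-\varepsilon}\,x+\sqrt\varepsilon\,\xi)\},\qquad
\D_R(x)=\{i:q_i(x)\ge\psi\}.
\]
The perturbation is the Gaussian counterpart of leaving out a fraction $\varepsilon$ of the subjects.

Let $R_1,\dots,R_K$ be conditionally valid at level $\alpha$, and let $\alpha'\in(0,1)$ be the desired error rate. It may be much smaller than $\alpha$. Put
\begin{equation}\label{eta}
v_*=\frac{10^6\Lambda}{\delta^5\varepsilon},\qquad
\eta=\frac{\alpha'}{v_*(2+\log K)} .
\end{equation}
Split the data into independent parts $X,W',W$ with covariance $I_N$ and means $\sqrt{1-2\varepsilon}\,\mu$, $\sqrt\varepsilon\,\mu$ and $\sqrt\varepsilon\,\mu$. To do this from $Z$ alone, draw independent standard normal vectors $\xi_1,\xi_2$ and apply to $(Z,\xi_1,\xi_2)$ an orthogonal $3\times3$ matrix with first column $(\sqrt{1-2\varepsilon},\sqrt\varepsilon,\sqrt\varepsilon)\T$. Let
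\[
\C=\{i:|u_i\T W|>\Phi^{-1}(1-\eta/2)\},
\]
and define $\C'$ from $W'$ in the same way. VSC proceeds as follows.
\begin{enumerate}
\item[1)] \emph{Vote.} Compute $\D_k=\D_{R_k}(X)$ for $k=1,\dots,K$.
\item[2)] \emph{Select.} Choose $\khat$ to maximize $|\D_k\cap\C'|$.
\item[3)] \emph{Confirm.} Reject the hypotheses in $\Rhat=\D_{\khat}\cap\C$.
\end{enumerate}
Note that the choice in step 2 depends on $X$, the same data on which the candidates are run.

\section{Inference from the perturbation vote}

\begin{theorem}\label{t:tail}
Let $R$ be conditionally valid at level $\alpha$. Let $S\subset[N]$, $y\in E_S^\perp$ and $V=|\D_R(y+P_S\xi)\cap S|$.
\begin{enumerate}
\item[(a)] For every correlation matrix and every $v\ge0$,
\[
\Pr(V\ge v)\le\exp(1-v/v_*).
\]
\item[(b)] If $\Sigma$ is nonsingular, $\alpha\le1/10$ and $\psi=1/2$, then for every $v\ge0$,
\[
\Pr(V\ge v)\le\exp\{-\varepsilon v/(6\kappa)\}.
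\]
\end{enumerate}
\end{theorem}

With $S$ the set of true nulls, $V$ is the number of false rejections in the voted set. The bounds do not involve the number of hypotheses, the number of rejections, the non-null effects or any smoothness of $R$.

The idea of the proof is as follows. Condition on the event $V\ge v$, and draw a random set $J$ that contains about a fraction $1/v$ of the true nulls. The perturbed procedure rejects a member of $J$ with probability above $\alpha$. By \eqref{cv}, the conditioned data must be detectably non-Gaussian along $E_J$. But $E_J$ captures only about $1/v$ of the squared length of any fixed vector, so the total relative Fisher information is of order at least $v$. This remains true throughout the perturbation, which therefore dissipates relative entropy of order at least $\varepsilon v$. Only $-\log\Pr(V\ge v)$ is available. For (a), the set $J$ must also be well conditioned, and we arrange this with the partition theorem of Marcus, Spielman and Srivastava \cite{mss}.

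\section{Testing}

\subsection{Properties of VSC}

We compare VSC at sample size $n$ with procedures run at sample size
\[
n'=(1-\varepsilon)(1-2\varepsilon)n\ge(1-3\varepsilon)n .
\]
Let $\omega_i(R)$ be the probability that $R$ rejects $H_i$ at sample size $n'$. The \emph{yield} of $R$ is
\[
Y_\mu(R)=\sum_{i=1}^N\frac{\{\omega_i(R)-\psi\}_+}{1-\psi}.
\]
An association that is found with certainty contributes 1. One that is found no more often than a true null is allowed to be contributes 0. Let $\TP_\mu(\Rhat)$ be the expected number of correct rejections of VSC. Below, $C$ denotes an absolute constant that may change from line to line.

\begin{theorem}\label{t:oracle}
In model \eqref{model}, let $R_1,\dots,R_K$ be conditionally valid at level $\alpha$.
\begin{enumerate}
\item[(a)] VSC is conditionally valid at level $\alpha'$, and for every $\mu$ its expected number of false rejections is at most $\alpha'$. This remains true if $\khat$ is any function of $(X,W')$.
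\item[(b)] For every $\mu\in\mathbb R^N$,
\[
\TP_\mu(\Rhat)\ge(1-2\delta)\max_{k\le K}Y_\mu(R_k)-\Delta,
\qquad
\Delta=\left\{\frac{C\Lambda\log(eK)}{\alpha'\delta\varepsilon}\right\}^{C/\varepsilon}.
\]
\item[(c)] If the sum defining $Y_\mu$ is restricted to pairs with $a_i^2\ge d^2$, where $d^2=4\varepsilon^{-1}\log\{1/(\eta\delta)\}$, then (b) holds with $\Delta$ replaced by $1+\Lambda\delta^{-1}\log K$.
\end{enumerate}
\end{theorem}

Let $s(\mu)$ be the number of false nulls. The \emph{average power} $\Pow_\mu(R;n)$ is the expected number of correct rejections at sample size $n$, divided by $s(\mu)$.

\begin{corollary}\label{c:asym}
Fix $\alpha\in(0,1)$ and $c>0$, and let $N\to\infty$ with $\Lambda\log(eK)=N^{o(1)}$. Then one can choose $\varepsilon,\delta,\alpha'\to0$ so that $n'/n\to1$, the FWER of VSC tends to 0 uniformly in $\mu$, and
\begin{equation}\label{pow}
\Pow_\mu(\Rhat;n)\ge\max_{k\le K}\frac{\Pow_\mu(R_k;n')-\alpha}{1-\alpha}-o(1)
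\end{equation}
uniformly over all $\mu$ with $s(\mu)\ge N^c$.
\end{corollary}

The discount in \eqref{pow} has a simple meaning. Reject every hypothesis with probability $\alpha-\alpha'$, and otherwise run VSC. The resulting procedure is conditionally valid at level $\alpha$, and its average power is at least $\max_k\Pow_\mu(R_k;n')-o(1)$. We do not recommend this lottery. It shows that, under the conditions of the corollary, the error budget of a candidate is worth no more than a coin toss to first order.

The case $K=1$ is already informative. It gives a uniform counterpart of the vanishing FWER in \cite{alc}: under these conditions, a procedure with average power tending to 1 can have its FWER driven to 0 at every parameter, and keep that power, with a vanishing relative increase in sample size.

\subsection{Competing with every conditionally valid procedure}

Let $\mathcal P$ be a class of distributions $\pi$ for $\mu$. These are used only to evaluate power. We write $\TP_\pi$ and $Y_\pi$ for averages over $\pi$, and $\Pow_\pi$ for the expected number of correct rejections divided by $\E_\pi s(\mu)$. Say that $\mathcal P$ has a \emph{cover of size $K$} if there are $\pi_1,\dots,\pi_K$ such that, for each $\pi\in\mathcal P$, the law of $Z$ under $\pi$ is within total variation distance $1/N$ of its law under some $\pi_k$.

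\begin{theorem}\label{t:univ}
If $\mathcal P$ has a cover of size $K$, there is a procedure $\Rhat$ with the error guarantees of Theorem \ref{t:oracle}(a) such that
\[
\TP_\pi(\Rhat)\ge(1-2\delta)\sup_RY_\pi(R)-\Delta-3\qquad\text{for every }\pi\in\mathcal P .
\]
The supremum is over all procedures that are conditionally valid at level $\alpha$.
\end{theorem}

The competitor may be designed with full knowledge of $\pi$ and $\Sigma$. It need not be monotone, stepwise or symmetric. The error guarantee for $\Rhat$ holds at every $\mu$, whether or not $\mathcal P$ describes the effects well.

\subsection{The role of the assumptions}

\begin{proposition}\label{p:limits}
Fix $\alpha,\alpha',\psi$ and $\varepsilon$.
\begin{enumerate}
\item[(a)] For $\Sigma=I$, there is a nonrandomized conditionally valid procedure that makes $N$ false rejections with probability $\alpha$ when $\mu=0$.
\item[(b)] For $\Sigma=I$, there is a procedure with FWER at most $\alpha$ for every $\mu$ whose voted set at $\mu=0$ is $[N]$ with probability bounded away from 0 as $N\to\infty$.
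\item[(c)] For each positive integer $\Lambda$ there is a sequence of problems with $K\to\infty$ candidates and $K$ effect vectors, each with at least $\Lambda\log K/(C\log\log K)$ associations, with the following property. At each vector, some candidate has average power tending to 1 at sample size $n'$. Yet every procedure with FWER at most $\alpha'$ has average power at most $\alpha'+o(1)$, at sample size $n$, at one of the vectors.
\end{enumerate}
\end{proposition}

Thus Theorem \ref{t:tail} fails without the vote, and it fails if \eqref{cv} is weakened to ordinary FWER control. By (c), no method of combining procedures can have a remainder of smaller order than $\Lambda\log K/\log\log K$ in Theorem \ref{t:oracle}(b).

\section{Application to multiple regulation}

\subsection{An unknown module}

Suppose that $g$ predictors each regulate the same $g$ outcomes, that neither set is known, and that there are no other associations. Take one candidate for each possible module, namely the Bonferroni test of its $g^2$ pairs. Then $\log K\le g\log N$.

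Assume $g/(\Lambda\log N)\to\infty$, and set $\varepsilon=1/4$, $\alpha'=1/g$ and $\delta=(\Lambda\log N/g)^{1/2}$. In Theorem \ref{t:oracle}(c) we have $d^2=O(\log g)$, and the remainder is at most $1+\delta g^2$. So VSC has average power tending to 1 once $a_i^2\ge C\log g$ on the module. For bounded $\Lambda$ and $g=\lceil\log^2N\rceil$, this requires $a_i^2$ of order $\log\log N$, whereas Holm's test requires order $\log N$.

\subsection{Unknown patterns of sharing}

Consider the following \emph{latent type model}. Each predictor independently receives one of $T$ types, drawn from an unknown distribution. Each outcome does the same, from a second unknown distribution. Given the types, the $a_i$ are independent, and a pair with types $(t,t')$ has an arbitrary unknown distribution $G_{tt'}$ on $[-A,A]$. Atoms at 0 produce inactive predictors, multiple regulators, and groups of outcomes with common regulators.

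\begin{corollary}\label{c:types}
Fix $\alpha\in(0,1)$ and $c>0$. Suppose that $\Sigma$ is nonsingular and that $T$, $A$ and $\kappa$ are at most $N^{o(1)}$. There are procedures $\Rhat$ with FWER tending to 0 uniformly in $\mu$, and sample sizes $n'=(1-o(1))n$, such that
\[
\Pow_\pi(\Rhat;n)\ge\sup_R\frac{\Pow_\pi(R;n')-\alpha}{1-\alpha}-o(1)
\]
uniformly over latent type models $\pi$ with $\E_\pi s(\mu)\ge N^c$. The supremum is over all procedures that are conditionally valid at level $\alpha$.
\end{corollary}

There is no restriction on the relative sizes of $p$ and $M$. The correlation matrix need not be banded, block diagonal or of product form.

\subsection{Outcomes of mixed types}

For transformation models, normality is approximate and $\Gamma$ is estimated. Error control survives both, with no continuity assumption on the candidates.

Divide the subjects into three groups in proportions $1-2\varepsilon$, $\varepsilon$ and $\varepsilon$. Compute an estimate $\widehat\Gamma$ from the second group. Use it in \eqref{whiten}, with each group's own estimate and sample size, to define $X,W',W$ and the $u_i$. The candidates may depend on $\widehat\Gamma$ and must satisfy \eqref{cv} for these $u_i$.

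\begin{proposition}\label{p:mixed}
Let $N,K,\varepsilon,\delta$ be fixed, and let the subjects be independent and identically distributed. Suppose that, uniformly over a class of data distributions, the Prokhorov distance between the law of $\sqrt n(\widetilde\beta-\beta_0)$ and $\Norm(0,\Gamma)$ tends to 0, $\widehat\Gamma$ is consistent, and the eigenvalues of $\Gamma$ are bounded away from 0 and $\infty$. Then VSC with $\eta$ replaced by $\eta/32$ has FWER at most $\alpha'+o(1)$ as $n\to\infty$, uniformly over the class.
\end{proposition}

If only predictors of several outcomes are of interest, those with too few confirmed outcomes can be dropped at the end. This cannot increase the error rate.

\section{Discussion}

For Gaussian statistics with $\Lambda=N^{o(1)}$ and polynomially many associations, we have shown that the choice among $\exp(N^{o(1)})$ conditionally valid tests can be left to the data. To first order it costs nothing in sample size, and the FWER can be made to vanish uniformly at the same time.

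The results are first-order statements. The constants in \eqref{eta} are far too large for routine use. Theorem \ref{t:tail}(b) allows $v_*=6\kappa/\varepsilon$ for a majority vote with $\alpha\le1/10$, but we have not studied finite-sample performance numerically. Theorem \ref{t:univ} is an existence result, because its candidates solve hard optimization problems. For a given list of candidates, Theorem \ref{t:oracle}(a) shows that an incomplete search affects only power.

Two questions remain open. The first is whether the exponent $C/\varepsilon$ in $\Delta$ can be replaced by a constant. The second is whether a similar oracle inequality holds for candidates that control the FWER only unconditionally. Proposition \ref{p:limits}(b) shows that our tail bound does not extend to them.

\appendix
\section{Results used from the literature}

\paragraph{Gaussian entropy \cite{gross,bgl}.} Let $\gamma$ be the standard normal law on a Euclidean space, and let $\mathrm{Ent}(f)=\int f\log f\,d\gamma-(\int f\,d\gamma)\log\int f\,d\gamma$. For smooth positive $f$,
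\begin{equation}\label{lsi}
\mathrm{Ent}(f)\le\frac12\int\frac{\|\nabla f\|^2}{f}\,d\gamma .
\end{equation}
Let $U_0$ have a bounded density $f_0$ with respect to $\gamma$. Let $U_t$ be the Ornstein--Uhlenbeck process started at $U_0$, normalized so that $U_t$ has the law of $e^{-t/2}U_0+\sqrt{1-e^{-t}}\,\xi$. Its density $f_t$ is smooth and positive for $t>0$, and
\begin{equation}\label{db}
\frac12\int_0^\tau\!\!\int\frac{\|\nabla f_t\|^2}{f_t}\,d\gamma\,dt
=\mathrm{Ent}(f_0)-\mathrm{Ent}(f_\tau)\le\mathrm{Ent}(f_0).
\end{equation}

\paragraph{Partitions \cite[Corollary 1.5]{mss}.} Suppose that finitely many vectors satisfy $\sum_iw_iw_i\T=I$ and $\|w_i\|^2\le b$. For each positive integer $r$, the indices can be partitioned into $r$ sets, on each of which $\|\sum w_iw_i\T\|\le(r^{-1/2}+b^{1/2})^2$.

\paragraph{A Gaussian H\"older inequality \cite[Theorem 1]{cdp}.} Let $(g_i)$ be a centered normal vector with unit variances and covariance at most $\Lambda I$. For nonnegative measurable functions $h_i$,
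\begin{equation}\label{holder}
\E\prod_ih_i(g_i)\le\prod_i\{\E h_i(g_i)^\Lambda\}^{1/\Lambda}.
\end{equation}

\section{Proof of the tail bound}

\subsection{An entropy inequality}

Let $\kl(b,\alpha)$ be the Kullback--Leibler divergence between Bernoulli laws, and put $\kl_+(b)=\kl(\max(b,\alpha),\alpha)$. This function is convex and nondecreasing. Comparing projected and total Fisher information along a Gaussian flow is a known technique \cite{cc}. For independent coordinates, the argument below is also related to comparisons between noise and random erasure \cite{sam,pw}.

\begin{lemma}\label{l:ent}
Let $R$ be conditionally valid at level $\alpha$. Let $X=y+U$, where $y\in E_S^\perp$ and $U$ has the standard normal law $\gamma$ on $E_S$, and let $X^*=\sqrt{1-\varepsilon}\,X+\sqrt\varepsilon\,\xi$. Let $J$ be an independent random subset of $S$ with $\E P_J\preceq bI$. For every $F\subset E_S$ with $\gamma(F)>0$,
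\[
\varepsilon\,\kl_+\big(\Pr\{R(X^*)\cap J\ne\emptyset\mid U\in F\}\big)\le b\log\{1/\gamma(F)\}.
\]
\end{lemma}

\begin{proof}
Run the Ornstein--Uhlenbeck process on $E_S$ from the density $f_0=1_F/\gamma(F)$ up to time $\tau=-\log(1-\varepsilon)\ge\varepsilon$. Note that $\mathrm{Ent}(f_0)=\log\{1/\gamma(F)\}$. Given $U\in F$, the vector $X^*$ has the law of $y^*+U_\tau$, where $y^*=\sqrt{1-\varepsilon}\,y+\sqrt\varepsilon(I-P_S)\xi$ is independent of the process.

Fix a value of $J$ and put $\beta_J=\Pr\{R(y^*+U_\tau)\cap J\ne\emptyset\}$. Fix $t\in(0,\tau)$, and let $U_t^J$ be obtained from $U_t$ by replacing $P_JU_t$ with an independent standard normal vector on $E_J$. The density of $U_t^J$ is the $\gamma$-average of $f_t$ along $E_J$. Applying \eqref{lsi} on each translate of $E_J$ gives
\[
\mathrm{KL}(U_t\,\|\,U_t^J)\le\frac12\int\frac{\|P_J\nabla f_t\|^2}{f_t}\,d\gamma .
\]

Now run the process from $U_t^J$ until time $\tau$, add $y^*$, and apply $R$. The components along $E_J$ and orthogonal to it evolve independently. So the input to $R$ has a standard normal component on $E_J$, independent of its component on $E_J^\perp$, and the latter has a density. By \eqref{cv}, $R$ rejects a member of $J$ with probability at most $\alpha$. The same operations applied to $U_t$ give probability $\beta_J$. The data processing inequality therefore yields
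\[
\kl_+(\beta_J)\le\frac12\int\frac{\|P_J\nabla f_t\|^2}{f_t}\,d\gamma .
\]
Average over $J$, using Jensen's inequality on the left and $\E P_J\preceq bI$ on the right. Then integrate over $t\in(0,\tau)$ and apply \eqref{db}.
\end{proof}

We bound $\E P_J$ as follows. If the Gram matrix $\Sigma_{JJ}$ satisfies $\Sigma_{JJ}\succeq\lambda I$ with $\lambda>0$, and $L$ is the matrix with columns $u_i$, $i\in J$, then
\begin{equation}\label{proj}
P_J=L\,\Sigma_{JJ}^{-1}L\T\preceq\lambda^{-1}\sum_{i\in J}u_iu_i\T .
\end{equation}

\subsection{A well-conditioned random set}

\begin{lemma}\label{l:set}
Let $S\subset[N]$, let $r\ge4$ be an integer, and let $0<\rho\le1/(100\Lambda r^4)$. There is a random set $J\subset S$ such that
\begin{enumerate}
\item[(i)] $\Sigma_{JJ}\succeq I/(4r)$ always;
\item[(ii)] $\rho/2\le\Pr(i\in J)\le\rho$ for each $i\in S$;
\item[(iii)] $\Pr(J\cap B\ne\emptyset)\ge1-e^{-\rho|B|}-2/r$ for each $B\subset S$.
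\end{enumerate}
\end{lemma}

\begin{proof}
Let $J_0$ contain each member of $S$ independently with probability $\rho$, and put
\[
J_1=\Big\{i\in J_0:\sum_{l\in J_0\setminus\{i\}}\Sigma_{il}^2\le\frac1{100r^3}\Big\}.
\]
Let $G=\Sigma_{J_1J_1}$, and let $Q$ be the projection onto the eigenvectors of $G$ with eigenvalues below $1/2$. Since $Q\preceq4(G-I)^2$, we have $\|Qe_i\|^2=Q_{ii}\le1/(25r^3)$. The outer products of the vectors $Qe_i$ sum to the identity on the range of $Q$. The partition theorem thus divides $J_1$ into $r$ possibly empty parts, on each of which these outer products have a sum of norm at most $r^{-1}\{1+1/(5r)\}^2$. If $Q=0$, any partition will do. Obtain $J$ by deleting one part, chosen uniformly at random.

For $x$ supported on $J$,
\[
\|Qx\|^2\le\frac{r-1}{r}\Big(1+\frac1{5r}\Big)^2\|x\|^2\le\Big(1-\frac1{2r}\Big)\|x\|^2 .
\]
Hence $x\T Gx\ge\frac12\|(I-Q)x\|^2\ge\|x\|^2/(4r)$, which is (i).

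For (iii), $J_0$ meets $B$ with probability at least $1-e^{-\rho|B|}$. Condition on $i$ being the smallest element of $J_0\cap B$. Every other index then lies in $J_0$ with probability at most $\rho$. Also $\sum_l\Sigma_{il}^2=(\Sigma^2)_{ii}\le\Lambda$. By Markov's inequality, $i\notin J_1$ with probability at most $100r^3\rho\Lambda\le1/r$. The final deletion removes $i$ with probability at most $1/r$. So $i\in J$ with conditional probability at least $1-2/r$. This proves (iii), and the same calculation with $B=\{i\}$ proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{t:tail}}

Let $F=\{u\in E_S:|\D_R(y+u)\cap S|\ge v\}$, and assume $\gamma(F)>0$. Suppose that an independent random set $J\subset S$ satisfies $\E P_J\preceq bI$ and meets every fixed subset of $S$ of size at least $v$ with probability at least $h$. Given $U=u\in F$, the set $J$ contains a voted index with probability at least $h$. Given also $J$, the smallest such index belongs to $R(X^*)$ with probability at least $\psi$. Lemma \ref{l:ent} gives
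\begin{equation}\label{master}
\Pr(V\ge v)=\gamma(F)\le\exp\{-\varepsilon\,\kl_+(h\psi)/b\}.
\end{equation}

For (b), it suffices to treat integers $v\ge1$. Let $J$ contain each member of $S$ independently with probability $1/v$. Then we can take $h=1-e^{-1}$ and, by \eqref{proj}, $b=\kappa/v$. Since $h\psi>0.316$ and $\kl(0.316,0.1)>1/6$, the claim follows.

For (a), the bound is trivial when $v<v_*$. Otherwise let $r=\lceil6/\delta\rceil\le7/\delta$ and $\rho=(\log r)/v$. Since $\log r\le r/2$, we have
\[
100\Lambda r^4\log r\le50\cdot7^5\Lambda/\delta^5\le v,
\]
so Lemma \ref{l:set} applies. It gives $h=1-3/r\ge1-\delta/2$. By \eqref{proj}, we can take $b=4r\rho\Lambda\le98\Lambda/(\delta^2v)$. Now $h\psi\ge\alpha+\delta/2$, so Pinsker's inequality gives $\kl_+(h\psi)\ge\delta^2/2$. The exponent in \eqref{master} therefore has magnitude at least $\varepsilon\delta^4v/(196\Lambda)\ge v/v_*$. \qed

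\section{Proof of the oracle inequality}

\subsection{Few weak effects can be found reliably}

The next lemma removes the need for a condition on effect sizes. It uses the second-moment method for sparse mixtures, as in the detection literature \cite{dj}.

\begin{lemma}\label{l:weak}
Let $R$ have FWER at most $\alpha$ for every mean. Fix a mean $\mu$ and $d\ge0$, and let
\[
B=\{i:|a_i|\le d,\ \Pr\nolimits_\mu(i\in R)\ge\alpha+\delta\}.
\]
Then $|B|\le C\Lambda\delta^{-7}e^{48d^2}$.
\end{lemma}

\begin{proof}
Assume $B\ne\emptyset$. Lemma \ref{l:set}, with $r=4$ and $\rho=1/(25600\Lambda)$, gives $B'\subset B$ of size $m\ge|B|/(51200\Lambda)$ with $\Sigma_{B'B'}\succeq I/16$. Write the $z$-scores in $B'$ as $t/4+\zeta$. Here $t_i=4a_i+g_i$ with independent standard normal $g_i$, and $\zeta\sim\Norm(0,\Sigma_{B'B'}-I/16)$ is independent of $t$. The data are a function of $t$, $\zeta$ and the independent component on $E_{B'}^\perp$.

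Form a mixture of means by setting each $a_i$, $i\in B'$, to zero independently with probability $w=\delta e^{-8d^2}/(4\sqrt m)$, keeping $(I-P_{B'})\mu$ fixed. This is possible because the vectors $u_i$, $i\in B'$, are linearly independent. Only the law of $t$ changes. Its likelihood ratio is $\prod_i(1-w+wL_i)$, where $L_i=\exp(-4a_ig_i-8a_i^2)$. The chi-squared divergence is at most
\[
\exp(mw^2e^{16d^2})-1=e^{\delta^2/16}-1\le\delta^2/4,
\]
so the total variation distance is at most $\delta/4$.

Under the mixture, given $t$ and the other variables, the indices were set to zero independently with probabilities $w_i=wL_i/(1-w+wL_i)$. FWER control under the mixture therefore implies
\begin{equation}\label{plant}
\alpha\ge\E_\mu\Big\{1-\prod_{i\in R\cap B'}(1-w_i)\Big\}-\delta/4 .
\end{equation}

Call $i\in B'$ good if $i\in R$ and $g_i^2\le2\log(8/\delta)$. Under $\mu$, each index is good with probability at least $\alpha+3\delta/4$. Hence at least $\delta m/4$ indices are good with probability at least $\alpha+\delta/2$. For a good index, $4|a_ig_i|\le8d^2+g_i^2/2$ gives $L_i\ge\ell$, where $\ell=\delta e^{-16d^2}/8<1$. Thus $w_i\ge w\ell$.

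Substituting in \eqref{plant} gives $\exp(-w\ell\delta m/4)\ge\delta/4$. That is, $\sqrt m\le128\,\delta^{-3}e^{24d^2}\log(4/\delta)$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{t:oracle}}

\emph{Error control.} Let $Z=y+P_J\xi$ with $y\in E_J^\perp$. The projections of $X,W',W$ on $E_J$ are independent standard normal vectors, independent of the three projections on $E_J^\perp$. So $\C\cap J$ is independent of $(X,W')$ and contains each member of $J$ with probability $\eta$. Apply Theorem \ref{t:tail}(a) given $(I-P_J)X$, together with a union bound over $k$:
\[
\E|\Rhat\cap J|\le\eta\,\E\max_k|\D_k\cap J|
\le\eta\int_0^\infty\min(1,Ke^{1-v/v_*})\,dv
=\eta v_*(2+\log K)=\alpha'.
\]
This gives \eqref{cv} at level $\alpha'$. Taking $J$ to be the true nulls and averaging over $y$ completes (a).

\emph{Selection.} Fix $\mu$. Put $c_i=\Pr(i\in\C)=\Pr(i\in\C')$ and $m_k=\sum_{i\in\D_k}c_i$. For any procedure $R$, define
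\[
\Psi_\mu(R)=\E|\D_R(X)\cap\C'| .
\]
Given $X$, the sets $\D_k$ are fixed, and \eqref{holder} gives
\[
\E\big[\exp(\delta|\D_k\cap\C'|/\Lambda)\mid X\big]
\le\prod_{i\in\D_k}\{1+(e^\delta-1)c_i\}^{1/\Lambda}
\le\exp\{(e^\delta-1)m_k/\Lambda\}.
\]
Divide by the right side, sum over $k$, and apply Jensen's inequality. This yields
\[
\delta\,\E|\D_{\khat}\cap\C'|-(e^\delta-1)\E m_{\khat}\le\Lambda\log K .
\]
By the choice of $\khat$, the first expectation is at least $\max_k\Psi_\mu(R_k)$. Since $W$ is independent of $(X,W')$, we have $\E m_{\khat}=\E|\Rhat|\le\TP_\mu(\Rhat)+1$. Using $1-\delta\le\delta/(e^\delta-1)\le1$, we obtain
\begin{equation}\label{select}
\TP_\mu(\Rhat)\ge(1-\delta)\max_k\Psi_\mu(R_k)-\Lambda\delta^{-1}\log K-1 .
\end{equation}

\emph{Voting and confirmation.} Let $R$ be any procedure that is conditionally valid at level $\alpha$. The perturbation of $X$ has the law of the data at sample size $n'$, so $\E q_i(X)=\omega_i(R)$. Since $q_i\le1$,
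\[
\Pr\{i\in\D_R(X)\}\ge\{\omega_i(R)-\psi\}_+/(1-\psi).
\]
If $a_i^2\ge d^2$, then
\[
\sqrt\varepsilon\,|a_i|\ge\sqrt{2\log(1/\eta)}+\sqrt{2\log(1/\delta)} .
\]
The first term is at least $\Phi^{-1}(1-\eta/2)$, so $c_i\ge1-\delta$. By the independence of $X$ and $W'$,
\begin{equation}\label{strong}
\Psi_\mu(R)\ge(1-\delta)\sum_{i:\,a_i^2\ge d^2}\frac{\{\omega_i(R)-\psi\}_+}{1-\psi}.
\end{equation}
Together with \eqref{select}, this proves (c).

Each term omitted from \eqref{strong} is at most 1, and it vanishes unless $\omega_i(R)\ge\alpha+\delta$. The means at sample size $n'$ are no larger in absolute value than those at $n$. Lemma \ref{l:weak}, applied at sample size $n'$, thus gives
\begin{equation}\label{all}
\Psi_\mu(R)\ge(1-\delta)Y_\mu(R)-C\Lambda\delta^{-7}(\eta\delta)^{-192/\varepsilon}.
\end{equation}
Combining \eqref{select} and \eqref{all} with \eqref{eta} proves (b). \qed

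\subsection{Proof of Corollary \ref{c:asym}}

Let $x_N=\log\{\Lambda\log(eK)\log N\}/\log N$, which tends to 0. For large $N$, take $\varepsilon=\sqrt{x_N}$ and $\delta=\alpha'=1/\log N$. Then $\varepsilon\ge1/\log N$, so $\log\Delta=O(\sqrt{x_N}\log N)$ and $\Delta=N^{o(1)}$. True nulls contribute nothing to the yield. Therefore
\[
\frac{\Pow_\mu(R;n')-\psi}{1-\psi}\le\frac{Y_\mu(R)}{s(\mu)}\le1 .
\]
Divide the inequality in Theorem \ref{t:oracle}(b) by $s(\mu)\ge N^c$. \qed

\section{Proofs for classes of effect distributions}

\subsection{Proof of Theorem \ref{t:univ}}

Let $\Psi_\pi(R)$ be the average of $\Psi_\mu(R)$ over $\pi$, with $\eta$ given by \eqref{eta}. It is the expectation of a function of $Z$ with values in $[0,N]$. So if $\pi_k$ is the member of the cover close to $\pi$, then $|\Psi_\pi(R)-\Psi_{\pi_k}(R)|\le1$ for every $R$.

For each $k$, choose a conditionally valid $R_k$ whose value $\Psi_{\pi_k}(R_k)$ is within 1 of the supremum over such procedures. Then for every conditionally valid $R$,
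\[
\Psi_\pi(R_k)\ge\Psi_{\pi_k}(R_k)-1\ge\Psi_{\pi_k}(R)-2\ge\Psi_\pi(R)-3 .
\]
Apply VSC to $R_1,\dots,R_K$. Average \eqref{select} over $\pi$, use the last display, and then average \eqref{all} over $\pi$. \qed

\subsection{Proof of Corollary \ref{c:types}}

Since $\Lambda\le\kappa$, it suffices to find a cover with $\log K=N^{o(1)}$. Theorem \ref{t:univ} and the calculation for Corollary \ref{c:asym} then give the result. We use moment matching, as in \cite{gv}.

Let $\sigma^2\ge1/\kappa$ be the smallest eigenvalue of $\Sigma$. The $z$-scores determine $Z$, and they are obtained from $a+\sigma\xi$ by adding independent $\Norm(0,\Sigma-\sigma^2I)$ noise. Couple first the types and then the coordinates of $a+\sigma\xi$. This shows that it is enough to approximate the two type distributions, and each $G_{tt'}*\Norm(0,\sigma^2)$, to within $1/(3N^2)$ in total variation.

Rescale so that $\sigma=1$. The support of $G_{tt'}$ is then covered by $O(1+A\sqrt\kappa)$ intervals of length 2. On each interval, Carath\'eodory's theorem replaces $G_{tt'}$ by a measure with at most $h+1$ atoms and the same moments of orders $0,\dots,h$. If two probability measures on $[-1,1]$ share these moments, the Hermite expansion and the Cauchy--Schwarz inequality bound the $L^1$ distance between their normal convolutions by $(\sum_{l>h}4/l!)^{1/2}$. This is at most $N^{-3}$ for some $h=O(\log N)$.

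Finally, round all locations, weights and type probabilities to grids of mesh $N^{-C}$. This gives a cover with
\[
\log K=O\{T^2(1+A\sqrt\kappa)\log^2N\}=N^{o(1)}. \tag*{\qed}
\]

\section{Proofs of the propositions}

\subsection{Proof of Proposition \ref{p:limits}}

(a) Reject everything if the fractional part of $\sum_i\Phi(Z_i)$ is below $\alpha$, and otherwise reject nothing. This fractional part is uniform whenever one coordinate is standard normal and independent of the rest.

(b) Let $Q(x)=\sum_i(x_i-\bar x)^2$. Reject everything if $Q(Z)$ is below the $\alpha$-quantile of $\chi^2_{N-1}$, and otherwise reject nothing. Noncentral chi-squared laws are stochastically larger than the central one, so the FWER is at most $\alpha$.

At $\mu=0$, the standardized values of $Q$ at $X$ and at its perturbation converge to a bivariate normal law with correlation $1-\varepsilon$. Let $F$ be the event that the first value is below $-t$. For a large fixed $t$ and all large $N$, the common vote $q_i(X)$ has conditional mean above $(1+\psi)/2$ given $F$. So $q_i(X)\ge\psi$ with conditional probability at least $1/2$, and $\Pr(F)\to\Phi(-t)>0$.

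(c) Take $N_0$ independent $z$-scores and repeat each one $\Lambda$ times. Let $m=\lfloor N_0^{1/100}\rfloor$ and $K=\binom{N_0}{m}$, so that $m\ge\log K/(C\log\log K)$. For each set $B$ of $m$ distinct scores, give those scores mean $a=(\frac12\log N_0)^{1/2}$ and give the others mean 0.

The candidate for $B$ tests each score in $B$ at level $\alpha/m$ and treats all copies alike. It is conditionally valid. Its squared critical value is $(0.02+o(1))\log N_0$, while $a^2n'/n\ge(\log N_0)/9$. So its average power tends to 1.

Let $B$ and $B'$ be independent and uniform. The chi-squared divergence of the uniform mixture from the global null is
\[
\E e^{a^2|B\cap B'|}-1\le(1+me^{a^2}/N_0)^m-1\to0,
\]
by Hoeffding's comparison of sampling with and without replacement \cite[Theorem 4]{hoeff}. Under the mixture, a procedure with FWER at most $\alpha'$ therefore makes a rejection with probability at most $\alpha'+o(1)$. The same bound holds for at least one $B$. \qed

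\subsection{Proof of Proposition \ref{p:mixed}}

All limits are uniform over the class. Condition on the second group, which fixes the $u_i$ and the candidates. With probability tending to 1, $\widehat\Gamma$ is within $o(1)$ of $\Gamma$. Let $n_1$ be the size of the first group. By Strassen's coupling characterization of the Prokhorov distance, $X$ can be coupled with $X_0\sim\Norm(\sqrt{n_1}\,\widehat\Gamma^{-1/2}\beta_0,I)$ so that $\|X-X_0\|\to0$ in probability.

The perturbations of two points $x$ and $x'$ are within total variation distance $\|x-x'\|/\sqrt{2\pi\varepsilon}$. So, with probability tending to 1, every vote at $X$ is within $\delta/2$ of the same vote at $X_0$. On this event, each voted set at $X$ is contained in the voted set at $X_0$ with threshold $\alpha+\delta/2$.

Halving $\delta$ multiplies $v_*$ by 32. As in the proof of Theorem \ref{t:oracle}(a), the largest number of true nulls in these $K$ sets has expectation at most $32v_*(2+\log K)$. Each true null is confirmed with probability $\eta/32+o(1)$, independently of the first group. Since $N$ is fixed, the FWER is at most $\alpha'+o(1)$. \qed

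\begin{thebibliography}{99}\small
\bibitem{alc} D. Agniel, K. P. Liao and T. Cai. Estimation and testing for multiple regulation of multivariate mixed outcomes. arXiv:1511.08074, 2015.
\bibitem{bgl} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014, Chapter 5.
\bibitem{bcw} E. Biswas, N. Chatterjee and Z. Wang. Testing procedures for strict pleiotropy in genetic association studies. arXiv:2610.00962, 2026.
\bibitem{cc} E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.} 19, 2009.
\bibitem{cdp} W.-K. Chen, N. Dafnis and G. Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280, 2015.
\bibitem{dj} D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 2004.
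\bibitem{drw} B. Duan, A. Ramdas and L. Wasserman. Familywise error rate control by interactive unmasking. arXiv:2002.08545, 2020.
\bibitem{dh} P. Dubey and X. Huo. Optimal multiple testing under family-wise error control: elementary symmetric polynomials and a scalable algorithm. arXiv:2604.10986, 2026.
\bibitem{gv} S. Ghosal and A. W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29, 2001.
\bibitem{gross} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1975.
\bibitem{hoeff} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{ih} N. Ignatiadis and W. Huber. Covariate powered cross-weighted multiple testing. \emph{J. R. Stat. Soc. B} 83, 2021.
\bibitem{lp} H. Leeb and B. M. P\"otscher. Model selection and inference: facts and fiction. \emph{Econometric Theory} 21, 2005.
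\bibitem{lr} E. L. Lehmann and J. P. Romano. \emph{Testing Statistical Hypotheses}, third edition. Springer, 2005.
\bibitem{lrs} E. L. Lehmann, J. P. Romano and J. P. Shaffer. On optimality of stepdown and stepup multiple test procedures. \emph{Ann. Statist.} 33, 2005.
\bibitem{mss} A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.} 182, 2015.
\bibitem{mpg} R. Marcus, E. Peritz and K. R. Gabriel. On closed testing procedures with special reference to ordered analysis of variance. \emph{Biometrika} 63, 1976.
\bibitem{mb} N. Meinshausen and P. B\"uhlmann. Stability selection. \emph{J. R. Stat. Soc. B} 72, 2010.
\bibitem{mmb} N. Meinshausen, M. H. Maathuis and P. B\"uhlmann. Asymptotic optimality of the Westfall--Young permutation procedure for multiple testing under dependence. \emph{Ann. Statist.} 39, 2011.
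\bibitem{pw} Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}. Springer, 2017.
\bibitem{ry} D. G. Rasines and G. A. Young. Splitting strategies for post-selection inference. \emph{Biometrika} 110, 2023.
\bibitem{rwc} Z. Ren, Y. Wei and E. Cand\`es. Derandomizing knockoffs. \emph{J. Amer. Statist. Assoc.} 118, 2023.
\bibitem{rrst} R. Rogers, A. Roth, A. Smith and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. \emph{Proc. IEEE FOCS}, 2016.
\bibitem{rw} J. P. Romano and M. Wolf. Exact and approximate stepdown methods for multiple hypothesis testing. \emph{J. Amer. Statist. Assoc.} 100, 2005.
\bibitem{rhpa} S. Rosset, R. Heller, A. Painsky and E. Aharoni. Optimal and maximin procedures for multiple testing problems. arXiv:1804.10256, 2018.
\bibitem{rz} D. Russo and J. Zou. How much does your data exploration overfit? Controlling bias via information usage. \emph{IEEE Trans. Inform. Theory} 66, 2020.
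\bibitem{sam} A. Samorodnitsky. On the entropy of a noisy function. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\bibitem{tt} X. Tian and J. Taylor. Selective inference with a randomized response. \emph{Ann. Statist.} 46, 2018.
\bibitem{wr} L. Wasserman and K. Roeder. High-dimensional variable selection. \emph{Ann. Statist.} 37, 2009.
\end{thebibliography}
\end{document}
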